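# The Communication Exponent of Bayesian Inference on Typical Evidence for a Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Several agents observe parts of an uncertain domain, and each wants its posterior given what all of them have seen. How many bits must they exchange? We answer this for a fixed number $m$ of agents, when evidence is drawn from the model, a small mean error is allowed, local computation is free, and the local models are the least favourable ones.

The cost is about $2^\kappa$, where $\kappa$ is given by explicit linear programs. For every way of sectioning a Bayesian network among the agents, with or without loops, $\kappa$ is computed from the sizes of the shared variables. The upper and lower bounds then differ by a constant times the bit length of one configuration of those variables. Up to a logarithmic factor, a hypertree with $N$-state separators costs $N^{1-1/m}$, and a ring with $N$-state links costs $N$, although every cut of the ring has at least $N^2$ states. For $n$ independent copies of any public prior, observed jointly, the cost is $2^{n\kappa\pm O(\sqrt n)}$, with $\kappa$ computed from entropies. For two agents, $\kappa$ is half the mutual information.

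(**Keywords:** distributed inference, communication complexity, multiply sectioned Bayesian network, importance sampling, mutual information)

## 1 Introduction

Suppose that several agents monitor one piece of equipment. Each knows one component and reads its own sensors, and neighbouring components have variables in common. Each agent would like the belief it would hold had it seen every reading. How much must the agents say to one another?

Multiply sectioned Bayesian networks (MSBNs) [15] offer a method: arrange the agents in a hypertree and pass a probability table over each separator. Xiang and Lesser [16] ask for the least communication, and argue that the hypertree and its separators cannot be avoided. Their argument presupposes that beliefs are exact and that a message is the sender's distribution over shared variables. It leaves open what the task itself requires. Must a whole table cross each separator? Does a loop cost as much as the enlarged separators that remove it? Which property of the domain sets the cost?

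We allow arbitrary messages and count bits. We fix the number $m$ of agents and a small mean error, draw the evidence from the model, and do not charge for computation. We take the worst case over the agents' sensors and, for a given sectioning, over their subnets. Under these terms there are three results.

First, we determine the cost for every sectioning, up to a constant times the length of one configuration of the shared variables (Theorem 11). The upper bound needs each agent to know only its own subnet. The lower bound holds even if all agents know the whole network.

Second, this settles the price of separators and of a simple loop. A hypertree with $N$-state separators costs about $N^{1-1/m}$. Closing a chain into a ring raises the cost only to about $N$, whereas a table over a cut of the ring has at least $N^2$ entries.

Third, the same formula applies to an arbitrary public prior, with information content in place of variable sizes (Theorem 10). For a single prior the bounds match up to losses, in cost and in error, that are polynomial in the configuration length and the inverse error. For many independent copies they give the exact exponent.

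The closest earlier results concern set disjointness on a universe of size $N$. For independent inputs, Babai, Frankl and Simon [3] found the cost to be about $\sqrt N$ for two parties. Bottesch, Gavinsky and Klauck [4] extended this to inputs of bounded mutual information. Dershowitz, Oshman and Roth [8] obtained $N^{1-1/m}$ for $m$ parties with independent inputs. In our terms, these results concern zero-one likelihoods on one variable common to all agents, and the exponents for that case are theirs. Here the likelihoods, the prior and the pattern of sharing are arbitrary.

Sections 2 and 3 give the model and the formula. Sections 4 and 5 prove the two bounds. Sections 6 and 7 combine them.

## 2 Overview of the model

Let $A=\{1,\dots,m\}$ be the agents, with $m\ge2$. Agent $i$ has an *interface* $X_i$ with values in a finite set $\mathcal X_i$. It observes evidence $Y_i$, and need not observe $X_i$. We write $X_B=(X_i)_{i\in B}$, $X=X_A$ and $Y=Y_A$. Marginals are indicated by their arguments, and $\log$ is to base 2. The *configuration length* is

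$$\ell=\max\Big\{2,\Big\lceil\sum_i\log|\mathcal X_i|\Big\rceil\Big\}.$$

**Definition 1** *Let $\omega$ be a public distribution on $\prod_i\mathcal X_i$. A* system over $\omega$ *consists of finite evidence sets and factors $\psi_i(x_i,y_i)\ge0$ such that*

*(a) for each nonempty $B\subseteq A$, the function $\omega(x_B)\prod_{i\in B}\psi_i(x_i,y_i)$ sums to 1 over $(x_B,y_B)$;*

*(b) $\sum_{y_i}\psi_i(x_i,y_i)\le|\mathcal X_i|$ for all $i$ and $x_i$.*

*The function in (a) for $B=A$ is the law of $(X,Y)$. Agent $i$ also has a hidden* target *$T_i\in\{-1,1\}$, whose law given $(X,Y)$ depends only on $(X_i,Y_i)$. Agent $i$ knows this law and $\psi_i$.*

The definition covers two situations.

*Public prior.* The interfaces have a known joint law $P$. Each agent has a *sensor*, a channel that produces $(Y_i,T_i)$ from $X_i$, independently of the other sensors. Take $\omega=P$ and $\psi_i(x_i,y_i)=\Pr(y_i\mid x_i)$.

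*Private subnets.* The variables of a Bayesian network are covered by $m$ subdomains. Each variable has an owner, whose subdomain contains the variable and its parents, and who holds its conditional table. This is the assignment used in MSBNs [16], but we do not require a hypertree. Here $X_i$ lists the variables that agent $i$ shares with others, and $Y_i$ lists the variables of its subdomain that it observes. The *sectioning* specifies the shared variables $v$, their numbers of states $|v|$, and the agents that contain each one.

In this case take $\omega$ to make the shared variables independent and uniform. To obtain $\psi_i$, multiply the tables owned by $i$, enter the evidence, sum out the unshared variables, and multiply by $|v|$ for each shared $v$ owned by $i$. The function in (a) is then a marginal of the Bayesian network on the subdomains in $B$ in which variables owned outside $B$ are uniform roots. So (a) holds. Condition (b) holds because, by acyclicity, the product of an agent's tables sums to 1 over the variables it owns.

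**Definition 2** *In a* protocol*, agents broadcast bits and may use random coins. The transcript so far determines who speaks next. The* cost *is the largest number of bits sent. At the end each agent $i$ outputs $\hat p_i\in[0,1]$, and the* error *is*

$$\max_i\ \mathbb E\,\big|\hat p_i-\Pr(T_i=1\mid Y)\big|.$$

*For a prior $P$, let $C_\varepsilon(P)$ be the least cost of error at most $\varepsilon$, maximized over all sensors. For a sectioning $\Sigma$, define $C_\varepsilon(\Sigma)$ by maximizing over all networks with that sectioning and all choices of observed variables and targets.*

A broadcast can be relayed along any spanning tree of the agents. Restricting communication to such a tree therefore changes the total by a factor of at most $m-1$.

## 3 On the measure of overlap

Consider two agents who share a uniform variable with $N$ states. Each sees a random set of candidates that includes the true state. If one set has at most $\sqrt N$ elements, it can be sent. If both are much larger, then about $\sqrt N$ random elements of one will include a member of the other, and this is a sample from the posterior. The difficult sets have size about $\sqrt N$.

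With more agents, some may act as relays that correlate the others. The general formula thus ranges over the set $R$ of agents who bear the difficulty.

**Definition 3** *Let $\emptyset\ne R\subseteq A$. An* $R$-block *is a nonempty $B\subseteq A$ with $|B\cap R|\le1$. An* $R$-partition *gives each $R$-block a weight $\alpha_B\ge0$ so that $\sum_{B\ni j}\alpha_B=1$ for every $j\in A$. For a real set function $h$ with $h(\emptyset)=0$, put*

$$\tau_R(h)=\min_{\alpha}\Big(\sum_B\alpha_Bh(B)-h(A)\Big),\qquad \kappa(h)=\max_{R}\frac{\tau_R(h)}{|R|},$$

*where $\alpha$ ranges over $R$-partitions. We call $\kappa(h)$ the* overlap *of $h$.*

Similar linear programs occur in secret key agreement [7] and in multiway partition [6]. This one is feasible, by the singletons, and bounded. Writing $a(B)=\sum_{j\in B}a_j$, linear programming duality gives

$$\tau_R(h)=\max\{a(A)-h(A):\ a\in\mathbb R^m,\ a(B)\le h(B)\text{ for every }R\text{-block }B\}.\tag{1}$$

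The weights of an $R$-partition sum to at most $m$, and those of the blocks that meet $R$ sum to exactly $|R|$. Hence $\kappa$ is $(m+1)$-Lipschitz in the maximum norm. It is also positively homogeneous.

We apply $\kappa$ to the information content of a configuration $x$:

$$h_x(B)=-\log\omega(x_B).$$

We will use Finner's inequality [9] in the following form. If $\alpha$ is an $R$-partition and each $f_B$ is a probability distribution on the coordinates in $B$ of a finite product set, then

$$\sum_z\prod_Bf_B(z_B)^{\alpha_B}\le1.\tag{2}$$

## 4 On sufficient communication

The agents will replace their factors, one at a time, by short random lists. When all lists are public, anyone can sample from their product. We show that at each stage some agent can make this replacement safely. We then remove the need to know which one.

Fix $0<\varepsilon\le1/2$ and $k\ge0$, and put

$$t=\frac{30\,m!\,2^{m^2}}{\varepsilon},\qquad K=t^{m+2}2^k,\qquad \beta=\frac{4^{-\ell}}t,\qquad M=\Big\lceil\frac{3\,m!\,3^m}{\varepsilon}\Big\rceil .$$

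### 4.1 Replacing a factor by a list

Fix evidence $y$ of positive probability. Write $\psi_i(s)$ for $\psi_i(s,y_i)$, and let $\mu_i=\max_s\psi_i(s)$. At any stage, let $R$ be the set of agents who have not spoken. Let $\varphi_j$ be the current factor of agent $j$, so that $\varphi_j=\psi_j$ for $j\in R$. Define

$$Z_B=\sum_{x_B}\omega(x_B)\prod_{j\in B}\varphi_j(x_j),\qquad q_B(x_B)=\frac{\omega(x_B)\prod_{j\in B}\varphi_j(x_j)}{Z_B},$$

with $q_B=0$ if $Z_B=0$. Put $Z=Z_A$ and $\pi=q_A$. Initially $Z=\Pr(y)$ and $\pi$ is the posterior. In general $q_B$ is not a marginal of $\pi$.

An agent $i\in R$ *speaks* as follows. For each $s\in\mathcal X_i$ it computes

$$p(s)=\min\Big\{1,\ 2^{-\ell}+K\sum_{B:\,B\cap R=\{i\}}q_B(X_i=s)\Big\}.$$

Let $u(s)$ be the least number $2^e\mu_i$, with $e$ an integer, that is at least $\max\{\psi_i(s),\beta\mu_i\}/p(s)$. The agent lists each $s$ independently with probability $\psi_i(s)/u(s)\le p(s)$ and announces the listed pairs $(s,e)$. Its new factor $\varphi_i$ equals $u$ on the list and 0 elsewhere. Thus $\mathbb E\,\varphi_i(s)=\psi_i(s)$.

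The announcement reveals $\varphi_i$ up to the constant $\mu_i$, which cancels in each $q_B$. So every speaker can compute $p$ from its own factor and the earlier lists. A list has at most $1+2^mK$ entries in expectation. Since $\log\beta\le e\le\ell$, an entry takes $O(\ell+\log t)$ bits.

Let $x$ be a configuration of positive posterior probability. To speak *with $x$ forced* is to do the same, except that $x_i$ is always listed. The forced list has density $\varphi_i(x_i)/\psi_i(x_i)$ relative to the ordinary one.

For the analysis we use the *planted experiment*: draw $(X,Y)$ from the model and let the agents speak with $X$ forced. We write $\Pr^*$ and $\mathbb E^*$ for this experiment. For a fixed sequence of speakers, let $Q_y(L)$ be the ordinary probability of their lists $L$. Multiplying the densities gives

$$\Pr{}^*(x,y,L)=Q_y(L)\,\omega(x)\prod_j\varphi_j(x_j).\tag{3}$$

Hence $(y,L)$ has probability $Q_y(L)Z$, and given $(y,L)$ the configuration $X$ has law $\pi$. Forcing a sample in this way is familiar from particle methods [2] and from planting arguments [13].

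### 4.2 Existence of a safe speaker

In the planted experiment, call $i\in R$ *safe* if $\pi(X_i)\le Kq_B(X_i)$ for some $B$ with $B\cap R=\{i\}$. Lemma 4 is where the overlap enters.

**Lemma 4** *Fix a sequence of fewer than $m$ distinct speakers. In the planted experiment, the probability that $\kappa(h_X)\le k$ and no remaining agent is safe is at most $3\cdot2^{m^2}/t$.*

Proof: Let $R$ be the remaining agents. For an $R$-partition $\alpha$ define

$$F_\alpha=\frac{\prod_B\pi(X_B)^{\alpha_B}}{\pi(X)},\qquad G_\alpha=\frac{\prod_BZ_B^{\alpha_B}}{Z}.$$

Since $X$ has conditional law $\pi$, inequality (2) gives $\mathbb E^*F_\alpha\le1$.

Next consider ordinary speaking. When agent $j$ speaks, $Z_B$ is unchanged if $j\notin B$, and its conditional mean is unchanged if $j\in B$. Because $\sum_{B\ni j}\alpha_B=1$, Hölder's inequality shows that the mean of $\prod_BZ_B^{\alpha_B}$ does not increase. Before anyone speaks, $Z_B$ is a function $Z_B^0(y_B)$, which is a probability distribution by Definition 1(a). By (3) and (2),

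$$\mathbb E^*G_\alpha\le\sum_{y,L}Q_y(L)\prod_BZ_B^{\alpha_B}\le\sum_y\prod_BZ_B^0(y_B)^{\alpha_B}\le1 .$$

Finally, for each $R$-block $B$ put

$$U_B=\frac{q_B(X_B)}{\pi(X_B)}\ \text{ if }B\cap R=\emptyset,\qquad U_B=\frac{q_B(X_B\mid X_i)}{\pi(X_B\mid X_i)}\ \text{ if }B\cap R=\{i\}.$$

These likelihood ratios also have mean at most 1.

The polytope of $R$-partitions has at most $2^{m^2}$ vertices, because a vertex is determined by its support, which has at most $m$ blocks. By Markov's inequality, outside an event of probability $3\cdot2^{m^2}/t$, we have $F_\alpha,G_\alpha,U_B\le t$ for all vertices $\alpha$ and all $R$-blocks $B$.

Assume these bounds and $\kappa(h_X)\le k$. Let $r=|R|$, and let $\alpha$ be a vertex that attains $\tau_R(h_X)$. Each $\varphi_j(X_j)$ occurs in $\prod_Bq_B(X_B)^{\alpha_B}$ with total exponent 1. Therefore

$$\prod_B\Big(\frac{\pi(X_B)}{q_B(X_B)}\Big)^{\alpha_B}=F_\alpha\,G_\alpha\,\frac{\omega(X)}{\prod_B\omega(X_B)^{\alpha_B}}\le t^2\,2^{kr}.\tag{4}$$

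Suppose no agent is safe. Then $\pi(X_B)/q_B(X_B)$ exceeds $K/t$ when $B$ meets $R$, and is at least $1/t$ otherwise. The left side of (4) then exceeds $K^rt^{-m}\ge t^22^{kr}$, a contradiction. □

### 4.3 Unknown order of speakers

Who is safe depends on $X$ and on $\pi$, and the agents know neither. We therefore consider all orders together.

Form the tree whose nodes are the sequences of distinct agents. It has $m!$ leaves and at most $3\,m!$ nodes. At each node other than the root, the last agent of the sequence speaks with fresh coins, using only the lists at the ancestors of that node. For a leaf $\sigma$, let $Z(\sigma)$ be the final value of $Z$ on its path. Put

$$W^*=m!\,\min_\sigma Z(\sigma).$$

In the planted experiment, $X$ is forced at every node.

**Lemma 5** *If $\Pr(\kappa(h_X)>k)\le\delta$, then*

$$\mathbb E^*\min\Big\{1,\frac{W^*}{M\Pr(Y)}\Big\}\le\delta+\frac{2\varepsilon}3,$$

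*where $\Pr(Y)$ is the probability of the realized evidence.*

Proof: Definition 1(b) gives $\sum_{y_i}\mu_i\le|\mathcal X_i|^2$. Using (b) again for the other agents,

$$\Pr\big(\psi_i(X_i)<\beta\mu_i\big)\le\beta\,|\mathcal X_i|^2\prod_{j\ne i}|\mathcal X_j|\le1/t .$$

Walk down from the root, always choosing the first safe agent. Say that the walk *succeeds* if it reaches a leaf and $\psi_i(X_i)\ge\beta\mu_i$ for all $i$. Apply Lemma 4 at every internal node. The walk fails with probability at most

$$\delta+(9\,m!\,2^{m^2}+m)/t\le\delta+\varepsilon/3 .$$

Condition on $X$, $Y$ and the walk so far. Let $i$ be the chosen agent, and suppose $\psi_i(X_i)\ge\beta\mu_i$. Its list multiplies $Z$ by $\sum_s\pi(X_i=s)\varphi_i(s)/\psi_i(s)$, summed over $s$ with $\psi_i(s)>0$. The unforced terms have total mean at most 1. The forced term is at most $2\pi(X_i)/p(X_i)$, which is at most 2 because $i$ is safe.

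Each step thus multiplies the mean of $Z$ by at most 3. If $\sigma$ denotes the leaf reached, then

$$\mathbb E^*\big[\mathbf 1_{\rm success}\,Z(\sigma)/\Pr(Y)\big]\le3^m .$$

So successful walks contribute at most $m!\,3^m/M\le\varepsilon/3$ to the expectation in the lemma. □

The agents cannot run the planted experiment, but they can run the following *trial*.

1. Choose a leaf $\sigma$ uniformly and speak in the ordinary way along its path. If $Z(\sigma)=0$, return weight $W=0$.
2. Agent 1 draws $\hat X$ from the final $\pi$ of that path, which is public, and announces it.
3. Fill in all other nodes with $\hat X$ forced.
4. Return $\hat X$ with weight $W=m!\,Z(\sigma)$ if $\sigma$ is the first leaf that minimizes $Z$, and with weight 0 otherwise.

All values $Z(\sigma)$ are public up to the common factor $\prod_i\mu_i$, which affects neither comparisons nor ratios. Step 4 adapts the maximum heuristic of multiple importance sampling [14] to a whole tree of lists. Lemma 6 says that the weights turn a trial into the planted experiment.

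**Lemma 6** *For any function $f$ of a configuration and the lists $L$ of the whole tree,*

$$\mathbb E\,[Wf(\hat X,L)\mid y]=\Pr(y)\ \mathbb E^*[f(X,L)\mid y].$$

Proof: Apply (3) to the path to $\sigma$. The remaining nodes are filled in the same way in both experiments. So, given $y$, the trial produces $(\sigma,x,L)$ with probability

$$\frac{\Pr(y)\,\Pr^*(x,L\mid y)}{m!\,Z(\sigma)}.$$

Multiply by $Wf$ and sum. For each $(x,L)$ of positive planted probability, exactly one leaf has nonzero weight, and that weight cancels the denominator. □

**Theorem 7** *Let a system over $\omega$ satisfy $\Pr(\kappa(h_X)>k)\le\delta$, where $k\ge0$, and let $0<\varepsilon\le1/2$. There is a protocol of cost*

$$(2^{m^2}/\varepsilon)^{O(m)}\ \ell\ 2^k$$

*that announces a configuration whose law given $Y$ is within mean total variation distance $\delta+\varepsilon$ of the posterior of $X$. There is also a protocol with the same cost bound and error at most $\delta+2\varepsilon$. No agent needs to know another's factor.*

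Proof: Run $M$ independent trials and select one of their configurations with probability proportional to its weight. If all weights vanish, announce anything.

Fix $y$ and put $z=\Pr(y)$. By Lemma 6 each weight has mean $z$, and a nonzero weight equals $W^*$. Let $S$ be the total weight of $M-1$ independent trials. By symmetry, Lemma 6 and Jensen's inequality, the probability of announcing $x$ is at least

$$\mathbb E^*\Big[\mathbf 1_{X=x}\frac{Mz}{W^*+S}\ \Big|\ y\Big]\ \ge\ \mathbb E^*\Big[\mathbf 1_{X=x}\frac{Mz}{W^*+Mz}\ \Big|\ y\Big].$$

The distance from the posterior is therefore at most $\mathbb E^*[W^*/(W^*+Mz)\mid y]$. By Lemma 5 its mean is at most $\delta+2\varepsilon/3$.

For every $y$, the expected number of bits is $O(M\,m!\,2^mK(\ell+\log t))$. Stop the protocol at $3/\varepsilon$ times this bound. This adds at most $\varepsilon/3$ to the distance and gives the stated cost.

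For the second claim, draw $\lceil\varepsilon^{-2}\rceil$ configurations independently. Agent $i$ averages $\Pr(T_i=1\mid x_i,y_i)$ over them. The mean sampling error is at most $\varepsilon$. □

## 5 On necessary communication

We hide each agent's true interface value among random decoys. The dual solution in (1) tells us how many decoys to use. There will be few enough that the pooled evidence helps to identify the truth, and so many that a short conversation cannot.

Lemma 8 supplies the second half. Its proof, in the Appendix, is a one-sided rectangle argument of the kind used for disjointness [3].

**Lemma 8** *Let each of $r$ agents hold a multiset $D_i$ on a finite set. Suppose all multiplicities $D_i(s)$ are independent Poisson variables with means $\nu_i(s)>0$. Let $(\xi_1,\dots,\xi_r)$ be independent of the multisets, with any joint law such that $\Pr(\xi_i=s)\le\nu_i(s)/\Gamma$ for all $i,s$. For a protocol of cost $C$, adding the point $\xi_i$ to each $D_i$ changes the law of the transcript by at most $\sqrt{2rC/\Gamma}$ in total variation.*

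**Theorem 9** *Let $\omega=P$ be a public prior, $h$ a set function, $\Delta\ge0$ and $\delta>0$. Suppose that*

$$\mathcal S=\{x:\ |h_x(B)-h(B)|\le\Delta\text{ for all }B\}$$

*has probability at least $\delta$. Then*

$$C_{\delta/(20m)}(P)\ \ge\ \frac{\delta^4}{2^{16}m^5}\,2^{\kappa(h)-2m-3\Delta}-1 .$$

Proof: Let $R$ attain $\kappa(h)$, and put $r=|R|$ and $J=A\setminus R$. Take $a$ optimal in (1), so that $a(A)=h(A)+r\kappa(h)$. Put

$$c=\kappa(h)-m-2\Delta,\qquad \theta_j=2^{-a_j}\ \ (j\in J),\qquad\theta_i=2^{c-a_i}\ \ (i\in R).$$

[Sensors] Let the targets be fair signs, independent of each other and of $X$. The evidence $Y_j$ is a multiset on $\mathcal X_j\times\{-1,1\}$. It contains the *true point* $(X_j,T_j)$ and, at each location, an independent Poisson number of decoys with mean $\theta_j/2$. Write $Y_j(s)$ for the number of points with state $s$ and either sign.

Relative to the decoys alone, the likelihood of $Y_j$ given the true point $(s,v)$ is $2Y_j(s,v)/\theta_j$. So a posterior sample of $(X,T)$ is obtained by choosing one point from each multiset, where a tuple with states $x'$ has weight $P(x')$.

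These evidence sets are infinite. Capping all multiplicities at a large integer makes them finite and, by martingale convergence, changes the posteriors of the targets arbitrarily little in mean. It thus suffices to treat a protocol of cost $C$ and error at most $\delta/(16m)$ for the uncapped sensors.

[The posterior finds a true point] Let $S$ be the total weight of the tuples that use no true point of an agent in $R$. Classify them by the set $B\subseteq J$ of agents whose true points they use. For $x\in\mathcal S$,

$$\mathbb E[S\mid X=x]=\sum_{B\subseteq J}P(x_B)\prod_{j\notin B}\theta_j\le\sum_{B\subseteq J}2^{\Delta-h(B)+a(B)}\,2^{rc-a(A)}\le2^{-h(A)-\Delta}\le P(x).$$

The tuple of all true points has weight $P(x)$, and concavity gives $\mathbb E[S/(S+P(x))\mid X=x]\le1/2$. Let $H_i$ be the event that the posterior sample uses the true point of agent $i$. We have shown

$$\Pr\Big(X\in\mathcal S\text{ and }\bigcup_{i\in R}H_i\Big)\ge\delta/2.\tag{5}$$

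[The agents in $J$ do not expose it] For $i\in R$ we have $\Pr(X_i=s\mid Y_J)=\Lambda_i(s)/\Lambda$, where

$$\Lambda_i(s)=\sum_{x'_J}P(X_i=s,\,x'_J)\prod_{j\in J}\frac{Y_j(x'_j)}{\theta_j},\qquad\Lambda=\sum_s\Lambda_i(s).$$

Here $\Lambda$ is the likelihood ratio of $Y_J$ against decoys alone, so $\mathbb E[1/\Lambda]\le1$. For $x\in\mathcal S$, the constraints in (1) give

$$\mathbb E[\Lambda_i(x_i)\mid X=x]=\sum_{B\subseteq J}P(x_{B\cup\{i\}})\,2^{a(B)}\le2^{m+\Delta-a_i}=2^{m+\Delta-c}\,\theta_i .$$

Put $b=8m/\delta$ and $\Gamma=2^{c-m-\Delta}/b^2$. Let $E$ be the event that $X\in\mathcal S$ and $\Lambda_i(X_i)/\Lambda\le\theta_i/\Gamma$ for all $i\in R$. This event depends only on $(X,Y_J)$. By Markov's inequality,

$$\Pr(X\in\mathcal S\text{ and not }E)\le(m+1)/b\le\delta/4 .$$

By (5), some $i\in R$ has $\Pr(E\cap H_i)\ge\delta/(4m)$. Fix this agent.

Let $\bar T=\mathbb E[T_i\mid Y]$. It is the average of the signs of agent $i$'s points, weighted by their posterior probabilities. These signs are independent and fair, and they are independent of the weights and of $E$. Only the true point correlates with $T_i$, so

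$$\mathbb E[\mathbf 1_E\,T_i\,\bar T]=\Pr(E\cap H_i)\ge\frac{\delta}{4m}.\tag{6}$$

[The protocol does not find it] Let agent $i$ append to the transcript a random sign $\hat T$ with mean $2\hat p_i-1$. By (6) and the error bound,

$$\mathbb E[\mathbf 1_E\,T_i\,\hat T]\ge\frac\delta{4m}-\frac{2\delta}{16m}=\frac\delta{8m}.\tag{7}$$

Condition on $Y_J=z$, and let $p_z=\Pr(E\mid z)>0$. Condition further on $E$ and on a value of $T_i$. The decoys of the agents in $R$ keep their law and remain independent of the true points. The true point of $j\in R$ takes any given location with probability at most $\theta_j/(\Gamma p_z)$. So Lemma 8 applies with $\Gamma p_z/2$ in place of $\Gamma$.

For both values of $T_i$, the law of $\hat T$ is therefore within $2\sqrt{m(C+1)/(\Gamma p_z)}$ of its law when the agents in $R$ hold decoys alone. (Extend the protocol arbitrarily to inputs of probability zero.) Since $T_i$ is still a fair sign given $z$ and $E$,

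$$\mathbb E[\mathbf 1_E\,T_i\,\hat T]\le\sum_{z:\,p_z>0}\Pr(z)\,p_z\cdot4\sqrt{\frac{m(C+1)}{\Gamma p_z}}\le4\sqrt{\frac{m(C+1)}\Gamma}.$$

With (7) this gives $C+1\ge\delta^2\Gamma/(2^{10}m^3)$. Substituting $\Gamma$ completes the proof. □

The evidence in this construction is long. That is unavoidable when the whole model is public, since the agents could otherwise announce their evidence.

## 6 On arbitrary priors

Combining Theorems 7 and 9 shows that the upper tail of the overlap governs the cost for every prior. Let $H(B)$ be the Shannon entropy of $X_B$ under $P$. Let $P^n$ be the prior in which each interface consists of $n$ independent copies. A sensor for $P^n$ may depend jointly on all $n$ copies of its interface.

**Theorem 10** *For each $m$ there is a constant $c$ such that the following hold for every prior $P$, every $k\ge0$, and all $\varepsilon,\delta\in(0,1]$.*

*(i) If $\Pr(\kappa(h_X)>k)\le\varepsilon/2$, then $C_\varepsilon(P)\le(2/\varepsilon)^c\,\ell\,2^k$.*

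*(ii) If $\Pr(\kappa(h_X)\ge k)\ge\delta$ and $\eta=(\delta/\ell)^c$, then $C_\eta(P)\ge\eta\,2^k-1$.*

*(iii) For fixed $P$ and fixed $\varepsilon\le1/(40m)$,*

$$\log\big(1+C_\varepsilon(P^n)\big)=n\,\kappa(H)\pm O(\sqrt n).$$

Proof: Part (i) is Theorem 7 with $\varepsilon/4$ in place of $\varepsilon$.

For (ii), note that $0\le h_x(B)\le h_x(A)$, and that $h_X(A)>\ell+\log(2/\delta)$ has probability at most $\delta/2$. Group the remaining $x$ with $\kappa(h_x)\ge k$ by the integer parts of the numbers $h_x(B)$. There are at most $(3\ell/\delta)^{2^m}$ groups, so one has probability at least $(\delta/2)(3\ell/\delta)^{-2^m}$. Apply Theorem 9 with $\Delta=1$ and $h=h_x$ for any $x$ in that group. Since $\delta/\ell\le1/2$, a large enough $c$ absorbs all constants.

For (iii), Chebyshev's inequality gives $h_X(B)=nH(B)\pm O(\sqrt n)$ for all $B$, with probability at least $1-\varepsilon/2$. On this event $\kappa(h_X)=n\kappa(H)\pm O(\sqrt n)$. Apply (i) for the upper bound, and Theorem 9 with $h=nH$ and $\delta=1/2$ for the lower bound. □

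For two agents, Definition 3 gives

$$\kappa(H)=\tfrac12\,I(X_1;X_2).$$

The cost can thus be far below the size of any separator. Let $X_1$ be $n$ fair bits, and obtain $X_2$ by flipping each independently with probability $\rho<1/2$. The joint table has rank $2^n$, so any variable that makes $X_1$ and $X_2$ conditionally independent has at least $2^n$ states. The exponent of the cost is only $(1-H_2(\rho))/2$ per bit, where $H_2$ is the binary entropy. It tends to zero as $\rho$ approaches $1/2$.

## 7 On hypertrees and loops

For a sectioning $\Sigma$, let $w(B)$ be the sum of $\log|v|$ over the shared variables contained in at least one subdomain in $B$.

**Theorem 11** *Fix $m$ and $0<\varepsilon\le1/(20m)$. There are constants $c_1,c_2>0$ such that every sectioning $\Sigma$ among $m$ agents satisfies*

$$c_1\,2^{\kappa(w)}-1\ \le\ C_\varepsilon(\Sigma)\ \le\ c_2\,\ell\,2^{\kappa(w)}.$$

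*The upper bound holds when each agent knows only $\Sigma$ and its own subnet. The lower bound holds when all agents know the whole network.*

Proof: For private subnets $\omega$ is uniform, so $h_X=w$ always. Theorem 7 with $\delta=0$ and $\varepsilon/2$ in place of $\varepsilon$ gives the upper bound.

For the lower bound, make the shared variables independent uniform roots and apply Theorem 9 with $h=w$, $\Delta=0$ and $\delta=1$. Its sensors form a network with sectioning $\Sigma$: each $T_i$ is a private root, and $Y_i$ is a private child of $T_i$ and of the variables in $X_i$. □

Recall that in a hypertree the agents containing any given variable form a subtree. The separator of a link is the set of variables common to its ends. The next two corollaries are proved in the Appendix.

**Corollary 12** *Let $\Sigma$ have a hypertree whose separators have $N_1\ge\dots\ge N_{m-1}$ states. Then*

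$$\max\big\{N_1^{1/2},\,(N_1\cdots N_{m-1})^{1/m}\big\}\le2^{\kappa(w)}\le\max_{2\le r\le m}(N_1\cdots N_{r-1})^{1/r}.$$

*In particular, $2^{\kappa(w)}=N^{1-1/m}$ if all separators have $N$ states, and $2^{\kappa(w)}=\sqrt{N_1}$ if all other separators have at most $\sqrt{N_1}$ states.*

**Corollary 13** *Let $m\ge3$ agents form a ring in which each adjacent pair shares its own $N$-state variable, and nothing else is shared. Then $2^{\kappa(w)}=N$.*

In both cases $\ell$ is logarithmic in the largest separator size, for fixed $m$.

The ring of three agents is the structure of the counterexample in [16]. There, the loop is shown to require a joint table over two shared variables, which has $N^2$ entries when the variables have $N$ states. By Corollary 13, $O(N\log N)$ bits achieve any fixed mean error. The two statements are compatible, because lists are not beliefs and the answers are not exact.

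Drawing the evidence from the model is essential. Suppose the error had to be small for every possible evidence. Let each sensor report a uniformly random set that contains the true interface value. Two agents with a uniform $N$-state separator may then hold any two sets containing a state $s_0$. The posterior of $s_0$ is 1 if the sets have no other common element, and at most $1/2$ otherwise. Deciding which is set disjointness, which requires $\Omega(N)$ bits at bounded error [11]. On a ring, give all but two adjacent agents the set that equates their two links. The same argument then requires $\Omega(N^2)$ bits.

## 8 Conclusion

For a fixed number of agents and evidence drawn from the model, the overlap $\kappa$ determines the worst-case communication needed for small mean error, within the factors stated in Theorems 10 and 11.

This shows which parts of the MSBN framework can be given up in that setting. Keeping subnets private and routing messages along a tree do not change the exponent. Passing whole tables does, and so can enlarging separators to remove a loop.

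The result also complements work on other tasks. Agreement between Bayesian agents is cheap [1], and it implies accuracy when their signals are substitutes [10]. Theorem 10 prices accuracy without such a condition. Importance sampling from one proposal needs a number of samples roughly exponential in its divergence from the target [5]. Lemma 4 shows that, with high probability, one of several local proposals is adequate. Using different orders on different parts of an instance is also the idea behind submodular width [12], which concerns computation on worst-case inputs.

Several limits remain. The overhead in Theorem 7 grows faster than exponentially in $m$, and we do not know whether it can be made polynomial. We give no bound on local computation. The lists disclose some entries of the agents' factors, so we claim no formal privacy. Finally, the lower bounds concern the hardest sensors, and a particular system may be much cheaper.

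## Appendix: Proofs

**Proof of Lemma 8**

By convexity of total variation we may fix all coins. The inputs that produce a transcript $\gamma$ then form a product set $\prod_i\mathcal A_i$. Without the added points, $\gamma$ has probability $p_\gamma=\prod_i\Pr(D_i\in\mathcal A_i)$. Suppose $p_\gamma>0$. The Poisson law gives

$$f_i(s):=\frac{\Pr(D_i+\{s\}\in\mathcal A_i)}{\Pr(D_i\in\mathcal A_i)}=\frac{\mathbb E[D_i(s)\mid D_i\in\mathcal A_i]}{\nu_i(s)}.$$

Put $g_i=\max\{0,1-f_i\}$. With the added points, $\gamma$ has probability

$$p_\gamma\,\mathbb E\prod_if_i(\xi_i)\ \ge\ p_\gamma\Big(1-\sum_i\mathbb E\,g_i(\xi_i)\Big).\tag{8}$$

By Jensen's inequality and the Laplace transform of the Poisson law,

$$\exp\Big(-\sum_s\nu_if_ig_i\Big)\le\mathbb E\Big[\exp\Big(-\sum_sg_iD_i\Big)\ \Big|\ D_i\in\mathcal A_i\Big]\le\frac{\exp\big(-\sum_s\nu_i(1-e^{-g_i})\big)}{\Pr(D_i\in\mathcal A_i)}.$$

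Now $1-e^{-g}\ge g-g^2/2$ for $g\ge0$, and $g_i(1-f_i)=g_i^2$. Hence

$$\ln\frac1{\Pr(D_i\in\mathcal A_i)}\ge\frac12\sum_s\nu_i(s)g_i(s)^2\ge\frac\Gamma2\big(\mathbb E\,g_i(\xi_i)\big)^2 .$$

By the Cauchy–Schwarz inequality, $\sum_i\mathbb E\,g_i(\xi_i)\le\sqrt{2r\ln(1/p_\gamma)/\Gamma}$.

The total variation distance is the total probability lost by transcripts. By (8) and concavity it is at most

$$\Big(\frac{2r}\Gamma\sum_\gamma p_\gamma\ln\frac1{p_\gamma}\Big)^{1/2}.$$

There are at most $2^C$ transcripts, so the sum is at most $C$. □

**Proof of Corollary 12**

Delete some links of the hypertree and give each resulting component weight 1. A variable lies in one more component than the number of deleted separators that contain it. So $\sum_B\alpha_Bw(B)-w(A)$ is the sum of the logarithms of the sizes of the deleted separators.

Any $r$ agents can be placed in distinct components by deleting $r-1$ links, one at a time. This gives the upper bound. For $R=A$ the only $R$-partition consists of the singletons, so $\tau_A(w)=\sum_e\log N_e$.

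Finally, let $R$ be the two ends of the largest separator. In any $R$-partition, the blocks whose subdomains contain a given variable have total weight at least 1. For a variable in that separator the total is at least 2. Hence $\tau_R(w)\ge\log N_1$. □

**Proof of Corollary 13**

If $|R|=1$, the single block $A$ gives $\tau_R(w)\le0$. If $|R|=r\ge2$, cut the ring into $r$ arcs, each containing one member of $R$. Exactly $r$ variables are counted twice, so $\tau_R(w)\le r\log N$. For $R=A$ this is the only $R$-partition, and equality holds. □
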